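# Secure State Estimation against Time-stamp Manipulation on All Sensors via a Known Aperiodic Sampling Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure estimators for asynchronously sampled systems count a sensor with forged time-stamps as corrupted, so they give no guarantee when all time-stamps are forged. This paper removes that restriction through the choice of sampling instants. Consider a continuous-time linear time-invariant system with nondegenerate Gaussian process noise and initial state. Its $m$ sensors sample at the public instants $t_{i,k}=k+\varepsilon\sin(k+i/m)$, for any $0<\varepsilon<1/2$, and the estimator has a correct clock. The attacker may rewrite every time-stamp, and may delay and reorder all packets within a finite bound unknown to the estimator. It pays one unit to block a packet, one to generate a fake packet, and two to falsify a value.

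We prove that the mean-square error can be kept bounded, for every finite burst allowance, if and only if the attacker's budget per sampling period is below the security index $d$. This is the least number of sensors that see a non-decaying eigenvector. Authentic time-stamps would not raise the threshold. The same schedule serves every system, whereas for an exponentially unstable system every periodic schedule fails already at budget rate zero. If the non-decaying eigenvalues are nonzero and have geometric multiplicity one, all sensor indices may be forged too. Finally, with public random jitter, fewer than $d/2$ corrupted sensors and a known delay bound $D$, forging all time-stamps increases the optimal error by at most a factor polynomial in $D$.

## I. Introduction

Power grids and other large networked systems are monitored by sensors that report a value together with the time at which it was taken. Altering only the timing information can mislead an estimator without triggering bad-data detection [3]. Many sensors also share a time source or a gateway, so one intrusion can affect all of their time-stamps.

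Li, Nguyen, Teixeira, Mo and Johansson [1], [2] formalized such threats as *spatio-temporal false data attacks*, which falsify values, manipulate time-stamps, block packets and generate fake packets. Their estimators address attacks confined to $p$ fixed sensors of a $2p$-sparse observable system, so a sensor with wrong time-stamps is charged as much as one with wrong values. This paper determines how much redundancy each of the four operations consumes. Under a suitable schedule known to the estimator, time-stamp manipulation consumes none.

**Related works:**

With reliable timing, sparse observability and detectability govern estimation under attacks on a fixed set of sensors [4]–[6]. Such conditions can be expressed through a security index [7]. Changing attack sets are studied in [8], and nonuniform sampling of Lur'e systems in [9]. Watermarking [10] and moving-target defenses [11] rely on randomness hidden from the attacker. Nothing is hidden here.

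Two lines of work are closest in method. First, Park and Sahai [12] showed that dithered sampling removes the harmful effect of eigenvalue cycles in Kalman filtering with random erasures. Their filter knows when each received sample was taken.

Second, unlabeled sensing recovers a vector from permuted generic linear measurements [13]. Similarly, Reed–Solomon codes with well-chosen evaluation points correct insertions and deletions [14], even after a permutation [15]. These results concern one finite block and either a generic matrix or polynomials. From them come the idea that irregular evaluation points can replace labels and the counting of symbols shared by two explanations. Synchronization strings [16] also repair timing errors, but append a symbol to each message. The present problem requires one infinite schedule that works for all linear dynamics, uniformly in time, with raw noisy measurements.

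The contributions are as follows.

1. Under an explicit schedule that does not depend on the system, the exact threshold for secure estimation is the same with all time-stamps forged as with all of them authentic (Theorems 1 and 3). No sensor needs to stay uncorrupted, and the estimator knows neither the delay bound nor the attack budget.
2. If the non-decaying eigenvalues are nonzero and have geometric multiplicity one, sensor indices are unnecessary as well (Theorem 1(b)).
3. For exponentially unstable systems, no such result is possible with a periodic schedule, or with an estimator that learns the schedule only from the packets (Theorem 3(b)).
4. With random jitter and fewer than $d/2$ corrupted sensors, the optimal error grows with the delay at the same exponential rate with and without authentic time-stamps (Theorem 4).

Unlike [1], [2], we assume that the estimator knows the schedule. Attacks that move the physical sampling instants are not covered. The constants for the explicit schedule come from compactness, and the estimator's running time is exponential in the state dimension.

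*Notations:* The sensor set is $\mathcal I=\{1,\dots,m\}$, and $\mathrm i$ is the imaginary unit. For a random vector, $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$. Unless stated otherwise, $c$ is a positive constant that depends only on the system model, $\varepsilon$ and $q$. Its value may change between occurrences.

## II. Problem Formulation and Preliminaries

This section describes the system and its sampling, then the attacker, and then the estimation goal.

### A. State estimation with a public sampling schedule

Consider
$$dx(t)=Ax(t)\,dt+dw(t),\qquad x(t)\in\mathbb R^n,\quad t\ge0. \tag{1}$$
Here $w$ is a Wiener process with incremental covariance $Q\succ0$, and $x(0)$ is Gaussian with covariance $\Sigma\succ0$.

The time unit is the nominal sampling interval, which is arbitrary. *Period* $k\ge1$ is the interval $[k-\frac12,k+\frac12)$. A *slot* is a pair $\sigma=(i,k)$ of a sensor and a period. Fix $0<\varepsilon<\frac12$. In slot $\sigma$, sensor $i$ measures the scalar
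$$y_\sigma=C_ix(t_\sigma)+v_\sigma,\qquad t_\sigma=k+\theta_\sigma,\qquad|\theta_\sigma|\le\varepsilon, \tag{2}$$
and sends the triple $(i,t_\sigma,y_\sigma)$. The $v_\sigma$ are centered Gaussian, with variances depending only on $i$. They, $w$ and $x(0)$ are mutually independent.

The family $\theta$ is the *schedule*. Two schedules will be used.

- **Sinusoidal:** $\theta_{i,k}=\varepsilon\sin(k+i/m)$.
- **Random:** the $\theta_{i,k}$ are independent and uniform on $[-\varepsilon,\varepsilon]$, and independent of $(x,v)$. Expectations then include the schedule.

Both the estimator and the attacker know the model and the entire schedule. The estimator has a correct clock and therefore sees arrival times.

Let $\alpha$ be the largest real part of an eigenvalue of $A$. We assume $\alpha\ge0$, since otherwise the zero estimate has bounded error. Remark 2 treats stable modes. The *security index* is
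$$d=\min\big\{\,|\{i:C_iu\ne0\}|\ :\ Au=\lambda u,\ 0\neq u\in\mathbb C^n,\ \operatorname{Re}\lambda\ge0\,\big\}. \tag{3}$$
By the Hautus test, $2p<d$ is equivalent to $2p$-sparse detectability.

### B. Manipulation of values, time-stamps and indices

An attack is a measurable rule that maps the whole realization of $(x,v,\theta)$, including its future, to the received packets. Each packet has an arrival time and a triple. Finitely many packets arrive per period, and simultaneous packets are unordered.

**Definition 1 (attack classes).** Let $\rho,B\ge0$, and let $D\ge0$ be an integer. An attack belongs to $\mathcal A(\rho,B,D)$ if, in every realization, some packets can be declared *genuine* and assigned to distinct slots so that the following hold.

1. The genuine packet of slot $(i,k)$ has index $i$ and value $y_{i,k}$, and arrives in one of the periods $k,\dots,k+D$. Its time-stamp is arbitrary.
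2. Call the other packets *fake* and the unassigned slots *lost*. For a finite interval $J$ of periods, let $E_i(J)$ count the lost slots of sensor $i$ in $J$ and the fake packets with index $i$ that arrive in $J$. Then for every $J$,
$$\sum_{i\in\mathcal I}\min\{E_i(J),\,2|J|\}\le\rho|J|+B. \tag{4}$$

In the class $\mathcal A^\circ(\rho,B,D)$, genuine packets may also carry arbitrary indices, and (4) is replaced by $\sum_iE_i(J)\le\rho|J|+B$.

The class $\mathcal S(p,D)$ consists of the attacks satisfying item 1 for which at least $m-p$ sensors have no lost slot and no fake packet.

Thus blocking a packet costs 1, generating one costs 1, falsifying a value costs 2, and changing a time-stamp costs 0. A packet delayed beyond $D$ can be counted as one loss and one fake. The cap in (4) lets the attacker control a sensor completely for 2 per period, so $\mathcal S(p,D)\subset\mathcal A(2p,0,D)$. The class $\mathcal S(p,D)$ is the $p$-sparse attack of [1], enlarged by delays and time-stamp manipulation on all other sensors.

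### C. Secure estimation problem

An estimator computes $\hat x(t)$ as a measurable function of the packets received by time $t$ and their arrival times. It may depend on the model and the schedule.

**Problem 1.** Call an estimator *secure* against a class of attacks if
$$\sup_{\text{attacks in the class}}\ \sup_{t\ge0}\ \mathbb E\|\hat x(t)-x(t)\|^2<\infty. \tag{5}$$
Determine the rates $\rho$ for which, for all $B$ and $D$, some estimator is secure against $\mathcal A(\rho,B,D)$.

Condition (5) bounds both the mean and the covariance of the error, which are the two quantities considered in [1].

## III. Secure Estimation Design

We first isolate the property of a schedule that replaces time-stamps. We then construct the estimator, prove it secure, and show that the result is sharp.

### A. Preliminaries on separating schedules

Let $X\subset\mathbb R^n$ be the spectral subspace of $A$ for the eigenvalues with $\operatorname{Re}\lambda\ge0$, and let $\Pi$ be the spectral projection onto $X$. Every moment of $(I-\Pi)x(t)$ is bounded in $t$. By (3),
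$$z\in X\ \text{ and }\ C_ie^{At}z\equiv0\text{ for more than }m-d\text{ sensors }i\quad\Longrightarrow\quad z=0. \tag{6}$$
Indeed, the vectors of $X$ invisible to those sensors form an invariant subspace. If it were nonzero, its complexification would contain an eigenvector seen by fewer than $d$ sensors.

Fix an integer time $K\geq0$ and put $z^*=\Pi x(K)$. Given an estimate $\hat z$ of $z^*$, we set $\hat x(t)=e^{A(t-K)}\hat z$ on $[K,K+1)$. By (1),
$$\|\hat x(t)-x(t)\|_{L^2}\le c\,(1+\|\hat z-z^*\|_{L^2}), \tag{7}$$
so it suffices to estimate $z^*$.

The *window* of length $W$ consists of the periods $\max(1,K-W),\dots,K-1$ and their slots. For a slot $\sigma=(i,k)$ in the window and $z\in X$, define
$$a_\sigma(z)=C_ie^{A(t_\sigma-K)}z,\qquad\nu=\max_\sigma|y_\sigma-a_\sigma(z^*)|.$$
From (1) and (2),
$$y_\sigma-a_\sigma(z^*)=v_\sigma+C_i(I-\Pi)x(t_\sigma)-C_i\int_{t_\sigma}^Ke^{A(t_\sigma-s)}\Pi\,dw(s).$$
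Given $\theta$, this is Gaussian. Since $\|e^{-As}\Pi\|\le c(1+s)^{n-1}$ for $s\ge0$, its mean and standard deviation are at most $cW^n$ in magnitude. Hence, uniformly in $K$ and $\theta$,
$$\mathbb E[\nu^q\mid\theta]^{1/q}\le cW^{n+1}. \tag{8}$$

Two explanations of the data may assign one packet to different slots. An *edge* is an ordered pair $\xi=(\sigma,\sigma')$ of window slots $\sigma=(i,k)$ and $\sigma'=(j,k')$. Its *lag* is $|k-k'|$, and it is a *loop* if $\sigma=\sigma'$. A *matching* is a set of edges with distinct first slots and distinct second slots.

For $\zeta=(z,z')\in X^2$, define a function on $[-\varepsilon,\varepsilon]^2$ by
$$\varphi_{\xi,\zeta}(u,u')=\begin{cases}C_ie^{A(k-K+u)}z-C_je^{A(k'-K+u')}z',&\sigma\ne\sigma',\\ C_ie^{A(k-K+u)}(z-z'),&\sigma=\sigma'.\end{cases}$$
It gives two seminorms on $X^2$:
$$r_\xi(\zeta)=|\varphi_{\xi,\zeta}(\theta_\sigma,\theta_{\sigma'})|=|a_\sigma(z)-a_{\sigma'}(z')|,\qquad R_\xi(\zeta)=\max_{u,u'}|\varphi_{\xi,\zeta}(u,u')|.$$
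The first measures the mismatch at the actual sampling instants, and the second at all possible ones. By analyticity,
$$R_\xi(\zeta)=0\iff\begin{cases}C_ie^{At}z\text{ and }C_je^{At}z'\text{ are the same constant},&\sigma\ne\sigma',\\ C_ie^{At}(z-z')\equiv0,&\sigma=\sigma'.\end{cases} \tag{9}$$

**Definition 2.** A window is $(L,\kappa,D)$-*separating* if every matching $\mathcal M$ of $L$ edges with lags at most $D$ satisfies
$$\min_{\xi\in\mathcal M}R_\xi(\zeta)\le\kappa\max_{\xi\in\mathcal M}r_\xi(\zeta)\qquad\text{for all }\zeta\in X^2.$$

Informally, two trajectories cannot share $L$ values by accident of the sampling instants.

**Lemma 1.** *Use the sinusoidal schedule, and fix $D$ and $\delta>0$. For every sufficiently large $W$ there is a constant $\kappa$ such that the window of length $W$ is $(\lceil\delta W\rceil,\kappa,D)$-separating at all times $K>W$.*

*Proof.* See Appendix A. ∎

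**Lemma 2.** *Use the random schedule, fix an integer $q\ge1$, and let $L=3n(2n+q+1)$. For all $K$ and $W$ there is a function $\kappa$ of the schedule, with $\mathbb E\kappa^q\le cW^c$, such that almost surely the window is $(L,\kappa,D)$-separating for every $D$.*

*Proof.* See Appendix B. ∎

The proofs use the space $V$ of real solutions of $\chi(\frac d{dt})f'=0$, where $\chi$ is the characteristic polynomial of $A|_X$. This space is translation invariant and has dimension at most $n+1$. It contains the constants and all outputs $C_ie^{At}z$ with $z\in X$. On $V$, the norm
$$|f|_s=\max_{0\le r\le n}|f^{(r)}(s)|$$
is equivalent to the maximum of $|f|$ on $[s-\varepsilon,s+\varepsilon]$, uniformly in $s$. All characteristic roots have real parts in $[0,\alpha]$, so
$$|f|_t\le c\,(1+|t-s|)^n\,e^{\alpha\max(t-s,0)}\,|f|_s. \tag{10}$$

### B. Secure estimation without time-stamps

Suppose first that $(\rho,B,D)$ is known and $K>W$. A *labeling* assigns distinct window slots to some of the packets that arrived in the window. A packet with index $i$ that arrived in period $k'$ may receive only a slot $(i,k)$ with $k'-D\le k\le k'$.

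Suppose $N_i$ packets with index $i$ arrived in the window and $M_i$ of them are labeled. The labeling then implies $\hat E_i=N_i+W-2M_i$ losses and fakes on sensor $i$. It is *admissible* if
$$\sum_i\min\{\hat E_i,2W\}\le\rho W+B+2mD. \tag{11}$$

For the class $\mathcal A^\circ$, a packet may receive a slot of any sensor. The left side of (11) is then replaced by $N+mW-2M$, where $N$ and $M$ are the total numbers of arrived and labeled packets.

The *window estimate* $\hat z$ is a measurably chosen minimizer of
$$\min_{\text{admissible labelings}}\ \min_{z\in X}\ \max_{\text{labeled packets}}|y-a_\sigma(z)|, \tag{12}$$
where $y$ is the value of a packet and $\sigma$ is its label. This is a finite family of linear programs. We put $\hat z=0$ if $K\le W$ or no labeling is admissible.

To remove the knowledge of $(\rho,B,D)$, define *level* $\ell\ge1$ by $(\rho,B,D)=(d-1/\ell,\ell,\ell)$. Algorithm 1 fuses the levels by a comparison rule in the spirit of Lepskii [17]. The lengths $W_\ell\ge\ell$ and thresholds $T_\ell>0$ are fixed in the proof of Theorem 1.

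> **Algorithm 1** (at each integer time $K$)
>
> 1. For each $\ell<K$, compute the window estimate $z_\ell$ of level $\ell$ by (12), with $W=W_\ell$. Put $z_\ell=s_\ell=0$ for $\ell\ge K$.
> 2. For $\ell=K-1,\dots,1$, set $s_\ell=z_\ell$ if $\|z_\ell-s_{\ell+1}\|\le T_\ell$. Otherwise set $s_\ell=s_{\ell+1}$.
> 3. Output $\hat x(t)=e^{A(t-K)}s_1$ for $K\le t<K+1$.

**Remark 1.** For fixed $n$, problem (12) needs a number of arithmetic operations polynomial in $mW$ and the number of packets. Let $r$ denote the maximal residual. A minimal optimal face of each linear program is the solution set of at most $n+1$ equations of the form $y-a_\sigma(z)=\pm r$ or $r=0$. One can enumerate these systems, take one solution of each, and test it for an admissible labeling by maximum bipartite matching. When $n$ is not fixed, secure state reconstruction is NP-hard even with correct timing [18].

### C. Main result

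**Theorem 1 (secure estimation without time-stamps).** *Consider (1)–(2) with the sinusoidal or the random schedule.*

*(a) There is a single estimator, which reads no time-stamp, that is secure against $\mathcal A(\rho,B,D)$ for all $\rho<d$ and all finite $B$ and $D$.*

*(b) Suppose every eigenvalue of $A$ with $\operatorname{Re}\lambda\ge0$ is nonzero and has geometric multiplicity one. Then there is a single estimator, which reads neither time-stamps nor indices, that is secure against $\mathcal A^\circ(\rho,B,D)$ for all $\rho<d$ and all finite $B$ and $D$.*

The value of the bound (5) depends on $(\rho,B,D)$, although the estimator does not. The proof has two ingredients:

1. Every level that covers the actual attack has an error proportional to the noise.
2. The levels that underestimate the attack do only bounded harm.

**Theorem 2 (error of one window).** *Let $K>W$. Suppose the window is $(L,\kappa,D)$-separating and*
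$$(d-\rho)W\ge B+2mD+L. \tag{13}$$
*Under every attack in $\mathcal A(\rho,B,D)$, the estimate (12) satisfies*
$$\|\hat z-z^*\|\le c_W\,\kappa\,\nu, \tag{14}$$
*where $c_W$ depends only on $A$, $C_1,\dots,C_m$, $\varepsilon$ and $W$. Under the hypothesis of Theorem 1(b), the same holds for $\mathcal A^\circ(\rho,B,D)$.*

*Proof.* **Step 1: two explanations.** The *true labeling* gives a genuine packet its own slot whenever both the slot and the arrival lie in the window. For each sensor, at most $D$ genuine packets enter the window from earlier slots, and at most $D$ window slots have packets arriving after it. By (4), or its version for $\mathcal A^\circ$, the true labeling is admissible. The optimal value of (12) is therefore at most $\nu$.

Each packet labeled by both the true and the optimal labeling gives an edge from its true slot to its chosen slot. These edges form a matching with lags at most $D$. With $\zeta^*=(z^*,\hat z)$, each of them satisfies $r_\xi(\zeta^*)\le2\nu$.

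**Step 2: counting edges.** Mark the quantities of the optimal labeling with a prime. For the class $\mathcal A$, the number $h_i$ of edges at sensor $i$ satisfies
$$h_i\ge M_i+M_i'-N_i=W-\tfrac12(\hat E_i+\hat E_i').$$
Since also $h_i\ge0$,
$$W-h_i\le\tfrac12\min\{\hat E_i,2W\}+\tfrac12\min\{\hat E_i',2W\}.$$
Summing over $i$ and using (11) and (13), the number of edges is at least
$$(m-\rho)W-B-2mD\ge(m-d)W+L.$$
For $\mathcal A^\circ$, there are at least $M+M'-N$ edges, which gives the same bound.

By separation, at most $L-1$ edges have $R_\xi(\zeta^*)>2\kappa\nu$. Let $\mathcal G$ be the set of the other edges, so that $|\mathcal G|>(m-d)W$. Each sensor has $W$ slots. Hence the first slots of $\mathcal G$ involve more than $m-d$ sensors, and so do the second slots.

**Step 3: these edges determine the state.** We claim that if $R_\xi(z,z')=0$ for all $\xi\in\mathcal G$, then $z=z'$.

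For $\mathcal A$, both slots of an edge belong to one sensor $i$. Either case of (9) gives $C_ie^{At}(z-z')\equiv0$, and the claim follows from (6).

For $\mathcal A^\circ$, fix an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Let $F$ be the set of sensors that see its eigenvector, so $|F|\ge d$. Write $u_\lambda$ for the component of a vector $u$ in the generalized eigenspace of $\lambda$.

If $i\in F$ and $C_ie^{At}u\equiv0$, then $u_\lambda=0$. Otherwise the unobservable subspace of sensor $i$, being invariant, would contain $u_\lambda$ and hence the eigenvector, which is unique up to scale.

Some edge of $\mathcal G$ has its first slot at a sensor of $F$, and some edge has its second slot at a sensor of $F$. If either is a loop, (9) gives $(z-z')_\lambda=0$. If neither is, the corresponding outputs are constant by (9). They are then zero, because $0$ is not an eigenvalue, so $z_\lambda=0=z'_\lambda$. As $\lambda$ was arbitrary, $z=z'$.

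**Step 4: conclusion.** The linear map $(z,z')\mapsto z-z'$ vanishes on the kernel of the seminorm $\max_{\xi\in\mathcal G}R_\xi$. In finite dimension it is therefore bounded by a multiple of this seminorm. The seminorm depends only on the positions of the edges relative to $K$, and there are finitely many possibilities. One multiple serves them all, and evaluation at $\zeta^*$ gives (14). ∎

**Remark 2.** Inequality (14) holds for each realization, whatever the noise distribution or the size of the state. The proofs of Lemmas 1 and 2, and of Theorem 2 for the class $\mathcal A$, also apply with $X=\mathbb R^n$, provided the minimum in (3) is taken over all eigenvectors. Under the corresponding condition (13), the full state, including its stable modes, is then recovered exactly when there is no noise.

**Lemma 3 (fusion of levels).** *Let $q>2$, and suppose $\|z_\ell-z^*\|_{L^q}\le b_\ell$ for all $\ell\ge\ell_0$. Then step 2 of Algorithm 1 yields*
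$$\|s_1-z^*\|_{L^2}\le\sum_{\ell<\ell_0}T_\ell+b_{\ell_0}+\sum_{\ell\ge\ell_0}(b_\ell+b_{\ell+1})^{q/2}\,T_\ell^{1-q/2}. \tag{15}$$

*Proof.* We always have $\|s_\ell-s_{\ell+1}\|\le T_\ell$, so the first sum bounds $\|s_1-s_{\ell_0}\|$.

Let $j\ge\ell_0$ be the least index with $s_j=z_j$. Then $s_{\ell_0}=z_j$. Put $Y_\ell=\|z_\ell-z^*\|+\|z_{\ell+1}-z^*\|$. If $j>\ell_0$, the test at level $j-1$ failed, so $Y_{j-1}\ge\|z_{j-1}-z_j\|>T_{j-1}$. Therefore
$$\|s_{\ell_0}-z^*\|\le\|z_{\ell_0}-z^*\|+\sum_{\ell\ge\ell_0}Y_\ell\mathbf 1_{\{Y_\ell>T_\ell\}}.$$
Take $L^2$ norms and use $Y^2\mathbf 1_{\{Y>T\}}\le Y^qT^{2-q}$. ∎

**Proof of Theorem 1.** If $d=0$ there is nothing to prove, so let $d\ge1$. At each level $\ell$ we can choose $W_\ell\ge\ell$ so that the window is separating and (13) holds. For the sinusoidal schedule, use Lemma 1 with $\delta=1/(2\ell)$. For the random schedule, use Lemma 2 with $q=4$.

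Since $\kappa$ depends only on $\theta$, (8) bounds $\|\kappa\nu\|_{L^4}$ uniformly in $K$. For $K\le W_\ell$ we have $z_\ell=0$, and $z^*$ has a finite fourth moment. By Theorem 2 there is thus a constant $b_\ell\ge1$ with $\|z_\ell-z^*\|_{L^4}\le b_\ell$ for all $K$ and all attacks of level $\ell$. Set
$$T_\ell=2^\ell(b_\ell+b_{\ell+1})^2.$$

Given $\rho<d$, $B$ and $D$, choose $\ell_0\ge\max\{1,B,D,1/(d-\rho)\}$. The given class is contained in the class of every level $\ell\ge\ell_0$. Lemma 3 with $q=4$ gives
$$\|s_1-z^*\|_{L^2}\le\sum_{\ell<\ell_0}T_\ell+b_{\ell_0}+1$$
for all $K$ and all attacks in the class. Together with (7), this proves both parts. ∎

### D. Fundamental limits

**Theorem 3.** *Consider (1)–(2).*

*(a) Under any deterministic schedule or the random schedule, no estimator is secure against $\mathcal A(d,d,0)$ or against $\mathcal A^\circ(d,d,0)$. This remains true if the attacker alters no time-stamp or index and uses only one of blocking, fake-packet generation and value falsification.*

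*(b) Let $\alpha>0$ and let $P\ge1$ be an integer. For a deterministic schedule $\theta$, put $\theta^P_{i,k}=\theta_{i,k+P}$. No single map from received packets to estimates is secure against $\mathcal A(0,mP,P)$ under both $\theta$ and $\theta^P$. In particular, no secure estimator for this class exists if $\theta$ has period $P$.*

Theorems 1(a) and 3(a) solve Problem 1 for both schedules of Section II: the answer is $\rho<d$. For $\alpha>0$, part (b) shows that neither aperiodicity nor prior information on the schedule can be dropped.

*Proof.* Write $\omega$ for the underlying realization. A family of random vectors $\Delta(t,\omega)$ that is bounded in $L^2$ is tight. If the law of $\tau(\omega)$ is absolutely continuous with respect to that of $\omega$, then $\Delta(t,\tau(\omega))$ is also tight.

In each part we construct such a map $\tau$ and two attacks. The first attack applied to $\omega$ gives the same packets as the second applied to $\tau(\omega)$. For a secure estimator, the difference between the two true states at time $t$ must then be tight as $t$ varies.

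(a) Let $Au=\lambda u$ attain the minimum in (3), with $\operatorname{Re}u\ne0$. Let $F$ be the set of $d$ sensors that see $u$. Define
$$H(t)=\begin{cases}\operatorname{Re}(e^{\lambda t}u),&\operatorname{Re}\lambda>0,\\ (1+t)^{1/3}\operatorname{Re}(e^{\lambda t}u),&\operatorname{Re}\lambda=0.\end{cases}$$
Then $H$ is unbounded, $C_iH=0$ for $i\notin F$, and $\dot H-AH\in L^2(0,\infty)$. Let $\tau$ replace $x$ by $x+H$. Since $Q,\Sigma\succ0$, the Cameron–Martin theorem gives the required absolute continuity.

Write $H_\sigma=C_iH(t_\sigma)$. Each of the following pairs of attacks, acting on the slots of the sensors in $F$, produces identical packets.

- Both attacks block every packet.
- Beside each genuine packet, the first attack adds a copy with value $y_\sigma+H_\sigma$. The second adds a copy with value $y_\sigma-H_\sigma$.
- The first attack adds $H_\sigma$ to the values in odd periods. The second subtracts $H_\sigma$ in even periods.

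In each case $\sum_iE_i(J)\le d|J|+d$. The difference of the states is $H(t)$, which is not tight.

(b) Under $\theta$, the first attack blocks the slots with $k\le P$ and forwards all others. Under $\theta^P$, the second attack delays every packet by exactly $P$ and adds $P$ to its time-stamp. Both belong to $\mathcal A(0,mP,P)$.

Let $\tau$ replace $x(t)$ by $x(t+P)$ and $v_{i,k}$ by $v_{i,k+P}$. The two packet streams then coincide. The map $\tau$ changes the law only by replacing one nondegenerate Gaussian initial distribution with another, so absolute continuity holds.

The difference $x(t+P)-x(t)$ is Gaussian with covariance at least $\Phi_t\Sigma\Phi_t^\top$, where $\Phi_t=e^{At}(e^{AP}-I)$. For an eigenvalue $\lambda$ with real part $\alpha>0$, the eigenvalue $e^{\lambda t}(e^{\lambda P}-1)$ of $\Phi_t$ is unbounded. So the difference is not tight. ∎

### E. The cost in accuracy

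Delay increases the error even when time-stamps are authentic. The next theorem shows that, under the random schedule, forging them adds at most a polynomial factor.

**Theorem 4.** *Use the random schedule, and let $2p<d$ and $D\ge1$. For a given estimator, let $\mathcal E(D)$ be the supremum (5) over $\mathcal S(p,D)$.*

*(a) Every estimator has $\mathcal E(D)\ge c^{-1}e^{2\alpha D}$, even if the attacker only delays packets and keeps their time-stamps.*

*(b) An estimator that knows $p$ and $D$ and reads no time-stamp achieves $\mathcal E(D)\le cD^ce^{2\alpha D}$.*

*(c) For each $\delta>0$, a single estimator that knows $p$ but not $D$, and reads no time-stamp, achieves $\mathcal E(D)\le c_\delta e^{2(\alpha+\delta)D}$ for all $D$. The constant $c_\delta$ does not depend on $D$.*

*Proof.* (a) Delay every packet by exactly $D$. The data available at time $t\ge D$ are independent of the increments of $w$ on $[t-D,t]$. The mean-square error is therefore at least
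$$\operatorname{tr}\int_0^De^{As}Qe^{A^\top s}ds\ \ge\ \lambda_{\min}(Q)\int_0^De^{2\alpha s}ds\ \ge\ \lambda_{\min}(Q)\,e^{2\alpha(D-1)}.$$

(b) Fix an integer $q>2$, take $L$ from Lemma 2, and let $W=2D+L$. We show that
$$\|\hat z-z^*\|_{L^q}\le cD^ce^{\alpha D}\qquad\text{for all }K. \tag{16}$$
For $K\le D+L$, put $\hat z=0$. Then (16) follows from (1).

Let $K>D+L$, and call the periods $K-D-L,\dots,K-D-1$ *recent*. A labeling *clears* sensor $i$ if it uses all $L$ recent slots of $i$ and labels every packet with index $i$ that arrived in the periods $K-D-L,\dots,K-1$. Use (12), now calling a labeling admissible if it clears at least $m-p$ sensors.

The true labeling is admissible. As in Step 1 of Theorem 2, the packets labeled by both it and the optimal labeling form a matching with $r_\xi(z^*,\hat z)\le2\nu$. At least $m-2p>m-d$ sensors are cleared by both labelings. Fix such a sensor $i$ and put
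$$f(t)=C_ie^{A(t-K)}z^*,\qquad g(t)=C_ie^{A(t-K)}\hat z,\qquad\eta=2\kappa\nu.$$

The $L$ packets of sensor $i$ whose true slots are recent are labeled by both labelings. By separation, one of their edges has $R_\xi\le\eta$. Denote its periods by $(k,k')$, so that $k$ is recent. Exchanging the two labelings gives an edge with $R_\xi\le\eta$ and periods $(l,l')$, where $l'$ is recent.

If either edge is a loop, then $|f-g|_s\le c\eta$ at a recent period $s$. Otherwise put $\gamma=g(k')$ and $\tilde\gamma=f(l)$. The bounds on $R_\xi$ give
$$|f-\gamma|_k\le c\eta,\qquad|f-\tilde\gamma|_l\le c\eta,\qquad|g-\tilde\gamma|_{l'}\le c\eta.$$
Propagate the first two inequalities backward to $\min(k,l)$ by (10). This involves no exponential factor and gives $|\gamma-\tilde\gamma|\le cW^n\eta$. Now write $f-g=(f-\gamma)+(\gamma-\tilde\gamma)-(g-\tilde\gamma)$.

In both cases, forward propagation from the recent periods yields
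$$\max_{0\le r\le n}|C_iA^r(z^*-\hat z)|=|f-g|_K\le cW^ne^{\alpha(D+L)}\eta.$$
By (6), the maximum of the left side over any set of more than $m-d$ sensors is a norm of $z^*-\hat z$. Hence $\|\hat z-z^*\|\le cD^ne^{\alpha D}\kappa\nu$. Lemma 2 and (8) give (16), and (7) gives (b).

(c) Choose $q$ with $(q-2)(\alpha+\delta)>q\alpha$. Run steps 2 and 3 of Algorithm 1, with $z_\ell$ the estimate of part (b) for $D=\ell$ and with $T_\ell=e^{(\alpha+\delta)\ell}$. Apply Lemma 3 with $\ell_0=D$ and $b_\ell=c\ell^ce^{\alpha\ell}$. The last series in (15) converges, and the other terms are $O(e^{(\alpha+\delta)D})$. ∎

## IV. Example

Take a scalar system with $A=\lambda>0$ and one sensor with $C_1=1$, so that $d=1$. The condition $2p<d$ allows no attacked sensor at all.

The noise-free case with $x(0)\ne0$ shows the mechanism. Under uniform sampling, $y_k/y_l=e^{\lambda(k-l)}$, which does not change when both slots are shifted. Under the sinusoidal schedule,
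$$\lambda^{-1}\log(y_k/y_l)=k-l+\varepsilon\big(\sin(k+1)-\sin(l+1)\big).$$
For $\varepsilon<1/4$, rounding gives $k-l$ and hence the difference of sines. The numbers $\sin1,\sin2,\dots$ are linearly independent over the rationals, because $e^{\mathrm i}$ is transcendental. Any two genuine values from distinct slots therefore reveal both sampling instants.

With noise the instants cannot always be recovered, and the estimator does not need to recover them. By Theorem 1, the error stays bounded when all time-stamps are forged, packets are reordered within any finite delay, and either 99 of every 100 packets are blocked or 49 of every 100 values are falsified. By Theorem 3(b), under uniform sampling no estimator withstands an attacker who can forge time-stamps, delay packets by one period and block a single packet.

## Appendix

### A. Proof of Lemma 1

**Step 1: linear independence.** Let $\mathcal R$ be the ring of finite sums $\sum_b\gamma_be^{\mathrm ibu}$ with real frequencies $b$. Let $\mu_1,\dots,\mu_r$ be distinct functions in the complex span of $e^{\mathrm iu}$ and $e^{-\mathrm iu}$. We claim that
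$$\sum_jS_j(u)e^{\mu_j(u)}\equiv0\text{ on }\mathbb R,\quad S_j\in\mathcal R\qquad\Longrightarrow\qquad\text{all }S_j=0. \tag{17}$$
This is a case of Borel's classical theorem on exponential identities, and we include a proof.

Take a shortest nontrivial relation. It has $r\ge2$ terms, all $S_j\ne0$, and it extends to $u\in\mathbb C$. Differentiate it and use the original relation to eliminate $e^{\mu_1}$. The result is shorter and has coefficients in $\mathcal R$, so these coefficients vanish. In particular,
$$S_1(S_2'+\mu_2'S_2)=S_2(S_1'+\mu_1'S_1).$$
Thus $e^{\mu_2-\mu_1}$ is a constant multiple of $S_1/S_2$.

Far out on any vertical line, a nonzero element of $\mathcal R$ is dominated by its extreme frequency. So $S_1/S_2$ grows at most exponentially in $|\operatorname{Im}u|$. On a suitable vertical half-line, however, $\operatorname{Re}(\mu_2-\mu_1)$ grows like a positive multiple of $e^{|\operatorname{Im}u|}$. This contradiction proves (17).

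**Step 2: coincidences have density zero.** Fix a real $s$ with $\sin s\ne0$. For $f,g\in V$ and $\phi\in\mathbb R$, put
$$F(k)=f\big(k+\varepsilon\sin(k+\phi)\big)-g\big(k+\varepsilon\sin(k+\phi+s)\big). \tag{18}$$
We claim that, unless $f$ and $g$ are the same constant, the zeros of $F$ in $\mathbb Z_{\ge0}$ have density zero.

Write $f=\sum_\lambda p_\lambda(t)e^{\lambda t}$ and $g=\sum_\lambda q_\lambda(t)e^{\lambda t}$ with polynomials $p_\lambda,q_\lambda$. Then $F(k)=\sum_\lambda e^{\lambda k}G_\lambda(k,k+\phi)$, where
$$G_\lambda(t,u)=p_\lambda(t+\varepsilon\sin u)\,e^{\lambda\varepsilon\sin u}-q_\lambda\big(t+\varepsilon\sin(u+s)\big)\,e^{\lambda\varepsilon\sin(u+s)}.$$
Each $G_\lambda$ is a polynomial in $t$ whose coefficients are analytic and $2\pi$-periodic in $u$. When $G_\lambda\ne0$, let $P_\lambda(u)$ be its leading coefficient.

- If $\lambda\ne0$ and $(p_\lambda,q_\lambda)\ne(0,0)$, then $G_\lambda\ne0$ and
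$$P_\lambda(u)=\gamma_\lambda e^{\lambda\varepsilon\sin u}-\gamma'_\lambda e^{\lambda\varepsilon\sin(u+s)},\qquad(\gamma_\lambda,\gamma_\lambda')\ne(0,0).$$
- The coefficients of $G_0$ are trigonometric polynomials. The image of $(t,u)\mapsto(t+\varepsilon\sin u,\ t+\varepsilon\sin(u+s))$ has nonempty interior. So $G_0=0$ only if $p_0$ and $q_0$ are the same constant.

Hence some $G_\lambda$ is nonzero. Let $\beta$ be the largest real part of such a $\lambda$. Let $a$ be the largest degree in $t$ among the nonzero $G_\lambda$ with $\operatorname{Re}\lambda=\beta$, and let $\Lambda$ be the set of $\lambda$ attaining both. On the torus $(\mathbb R/2\pi\mathbb Z)^{1+|\Lambda|}$ define
$$\Psi\big(u,(w_\lambda)\big)=\sum_{\lambda\in\Lambda}e^{\mathrm iw_\lambda}P_\lambda(u+\phi),\qquad\Omega=\big(1,(\operatorname{Im}\lambda)_{\lambda\in\Lambda}\big).$$
Then
$$k^{-a}e^{-\beta k}F(k)=\Psi(k\Omega)+o(1). \tag{19}$$

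Let $\mathbb G$ be the closure of $\mathbb Z\Omega$. It is a finite union of cosets of a subtorus $\mathbb G_0$. Because $\pi$ is irrational, $\mathbb G$ projects onto the first circle, and hence so does $\mathbb G_0$. Thus $\mathbb G_0$ contains a line $u\mapsto u\,(1,(b_\lambda))$ with real $b_\lambda$.

Suppose $\Psi$ vanished on one of the cosets. Restricting it to a translate of this line and shifting $u$, we would get
$$\sum_{\lambda\in\Lambda}\omega_\lambda e^{\mathrm ib_\lambda u}P_\lambda(u)\equiv0,\qquad|\omega_\lambda|=1.$$
The exponents in this relation are among $0$, $\lambda\varepsilon\sin u$ and $\lambda\varepsilon\sin(u+s)$, with $\lambda\ne0$. They are pairwise distinct because $\sin s\ne0$. The relation is nontrivial, which contradicts (17).

So the analytic function $\Psi$ vanishes identically on no component of $\mathbb G$, and its zero set has Haar measure zero. By the Kronecker–Weyl theorem, $k\Omega$ is equidistributed in $\mathbb G$. By (19), for every $\eta>0$, the upper density of the zeros of $F$ is at most the Haar measure of the closed set $\{|\Psi|\le\eta\}$. Letting $\eta\to0$ proves the claim.

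**Step 3: uniformity.** We show that $F$ has $o(W)$ zeros in any $W$ consecutive integers, uniformly over $\phi$ and over the pairs $(f,g)$ that are not the same constant.

The function $F$ is unchanged when one constant is added to both $f$ and $g$, and its zeros are unchanged by scaling. We may therefore take $(f,g)$ in the unit sphere of the quotient of $V^2$ by the pairs of equal constants. With $\phi$ on the circle, the parameters form a compact set.

Fix $\delta'>0$. By Step 2, each parameter has a length $T$ such that at most $\delta'T$ of $F(0),\dots,F(T-1)$ vanish. Nonvanishing is an open condition, so the same $T$ works in a neighborhood. By compactness we can always take $T\le T_*$, for some fixed $T_*$.

The family (18) is invariant under integer translations of $k$. So every integer starts a block of length at most $T_*$ in which the fraction of zeros is at most $\delta'$. Covering $W$ consecutive integers by successive blocks gives at most $\delta'(W+T_*)$ zeros.

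**Step 4: separation.** Say that the edge $((i,k),(j,k+l))$ has *type* $(i,j,l)$. A matching with $\lceil\delta W\rceil$ edges and lags at most $D$ contains a set $\mathcal M'$ of at least $\delta W/(m^2(2D+1))$ edges of one type. These have distinct $k$. By (9), their seminorms $R_\xi$ have a common kernel $Z\subset X^2$.

If the type is not a loop, then $r_\xi(\zeta)=|F(k-K)|$, where $F$ is given by (18) with
$$f(t)=C_ie^{At}z,\qquad g(t)=C_je^{A(t+l)}z',\qquad\phi=K+\frac im,\qquad s=l+\frac{j-i}m.$$
Here $s$ is a nonzero rational number, so $\sin s\ne0$. For a loop, take instead $f(t)=C_ie^{At}(z-z')$, $g=0$ and $s=1$. In both cases $f$ and $g$ are the same constant exactly when $\zeta\in Z$.

Only finitely many values of $s$ occur. By Step 3, for all large $W$, the quantity $\max_{\xi\in\mathcal M'}|F(k-K)|$ is positive for every $\zeta\notin Z$ and every real $\phi$. It depends only on $\phi$ modulo $2\pi$ and on $\zeta$ modulo $Z$, and it is continuous and homogeneous in $\zeta$.

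If $Z=X^2$, then $R_\xi=0$ on $\mathcal M'$ and there is nothing to prove. Otherwise, compactness of the circle and of the unit sphere of $X^2/Z$ gives a constant $\kappa$, independent of $\phi$, such that
$$\max_{\xi\in\mathcal M'}R_\xi(\zeta)\le\kappa\max_{\xi\in\mathcal M'}r_\xi(\zeta).$$
For fixed $W$ there are finitely many sets $\mathcal M'$ relative to $K$, and $K$ enters only through $\phi$. The largest of these constants proves the lemma. ∎

### B. Proof of Lemma 2

Every $\varphi_{\xi,\zeta}$ lies in the finite-dimensional space
$$U=\{(u,u')\mapsto f(u)-g(u'):f,g\in V\},$$
which we equip with the maximum norm on $[-\varepsilon,\varepsilon]^2$. This space does not depend on the edge or the window, so neither do the constants below.

**Step 1: small values are unlikely.** We claim that, for $0\ne\varphi\in U$, $\eta>0$ and independent uniform $u,u'$,
$$\mathbb P\big(|\varphi(u,u')|\le\eta\|\varphi\|\big)\le c\,\eta^{1/n}. \tag{20}$$
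It suffices to treat small $\eta$.

First let $f\in V$ have maximum modulus 1 on $[-\varepsilon,\varepsilon]$. On this interval $|f|_s\ge c_0>0$, and the derivatives up to order $n+1$ are bounded by $c$. The interval therefore splits into a bounded number of pieces, on each of which $|f^{(r)}|\ge c_0/2$ for a fixed $r\le n$.

Consider the set $\{|f|\le\eta\}$ within one piece. If $r=0$, it is empty for small $\eta$. If $r\ge1$ and the set has measure $\mu>0$, it contains $r+1$ points at mutual distances at least $\mu/r$. Their divided difference equals a value of $f^{(r)}/r!$, so
$$\frac{c_0}{2\,r!}\le(r+1)\,\eta\,(r/\mu)^r.$$
Hence $\mu\le c\eta^{1/n}$.

Now let $\varphi=f(u)-g(u')$ have norm 1. If the oscillation of $g$ is at most $1/2$, every section $\varphi(\cdot,u')$ has norm at least $1/2$. Otherwise every section $\varphi(u,\cdot)$ has norm at least $1/4$. The sections belong to $V$, so Fubini's theorem gives (20).

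For a loop, $\varphi_{\xi,\zeta}$ depends only on $u$. Thus (20) applies to $\varphi_{\xi,\zeta}(\theta_\sigma,\theta_{\sigma'})$ for every edge.

**Step 2: all pairs of states at once.** Let $h=n(2n+q+1)$. Fix $h$ edges, no two of which share a slot, and an integer $G\ge1$. Call these edges *$G$-bad* if some $\zeta$ satisfies $r_\xi(\zeta)<R_\xi(\zeta)/G$ for all of them. We claim that
$$\mathbb P(G\text{-bad})\le c\,G^{-q-1}. \tag{21}$$

Fix a basis of $U$ and write $[\varphi]_a$ for the coordinates. Consider the linear forms
$$\zeta\mapsto[\varphi_{\xi,\zeta}]_a-\frac jG[\varphi_{\xi,\zeta}]_b,\qquad j=-G,\dots,G,$$
over all $h$ edges and all $a,b$. There are at most $cG$ of them.

Any $s$ linear forms on $\mathbb R^M$ have at most $(2s+1)^M$ sign vectors in $\{-,0,+\}^s$. This follows by induction on $s$ and $M$: a new nonzero form splits only cells that meet its kernel, and splits each into at most three. Since $\dim X^2\le2n$, our forms have at most $cG^{2n}$ sign vectors. Choose a representative $\zeta^\circ$ for each. These choices do not depend on the schedule.

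Suppose $\zeta$ witnesses badness, and let $\zeta^\circ$ be its representative. For one of the edges, write $\varphi=\varphi_{\xi,\zeta}\ne0$ and $\varphi^\circ=\varphi_{\xi,\zeta^\circ}$. Choose $b$ to maximize $|[\varphi]_b|$.

Equality of the signs shows that $[\varphi^\circ]_b\ne0$. It also shows that the ratios $[\varphi]_a/[\varphi]_b$ and $[\varphi^\circ]_a/[\varphi^\circ]_b$ lie in $[-1,1]$ and differ by at most $1/G$. So the functions $\varphi/[\varphi]_b$ and $\varphi^\circ/[\varphi^\circ]_b$ have norms between $1/c$ and $c$, and they differ in norm by at most $c/G$. Therefore, for all $h$ edges,
$$R_\xi(\zeta^\circ)>0\qquad\text{and}\qquad r_\xi(\zeta^\circ)\le\frac cG\,R_\xi(\zeta^\circ).$$

For fixed $\zeta^\circ$, these $h$ events are independent, because the edges share no slot. By (20), their joint probability is at most $cG^{-h/n}$. Summing over the representatives gives $cG^{2n-h/n}$, which is (21).

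**Step 3: conclusion.** The window contains at most $(mW)^{2h}$ sets of $h$ edges. Let $\kappa$ be the least $G$ for which no set of $h$ slot-disjoint edges is $G$-bad. By (21),
$$\mathbb P(\kappa>G)\le cW^{2h}G^{-q-1},$$
so $\mathbb E\kappa^q\le cW^{2h}$.

In a matching, each edge shares a slot with at most two others. A matching of $L=3h$ edges therefore contains $h$ slot-disjoint edges. For every $\zeta$, one of these satisfies $R_\xi(\zeta)\le\kappa\,r_\xi(\zeta)$, so the window is separating. ∎
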